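# Optimal row selection for the block subsampling Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized block subsampling Kaczmarz-Motzkin (RB-SKM) method samples $\beta$ rows of a linear system and projects onto $\delta$ of them, chosen greedily. We ask what the best possible choice achieves. For a fixed, sufficiently tall matrix with correlated Gaussian rows and normalized condition number $\kappa$, we construct a rule that reaches relative error $\varepsilon$ in
$$O\Big(\frac n\delta\Big(\kappa\log 2\kappa+\log\log\frac1\varepsilon+\frac{\log(1/\varepsilon)}{\log(\beta/\delta)}\Big)\Big)$$
iterations. The condition number is thus paid once, rather than once per digit. The asymptotic rate is optimal up to a constant for relaxed projections, and for exact projections when the sample is large. On very tall matrices the greedy rule is slower by a factor of order $\kappa$. Our rule uses the solution, so it is a benchmark for selection strategies rather than a solver.

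**Keywords:** Kaczmarz method; Motzkin method; subsampling; optimal ordering; lower bounds

**MSC:** 65F10, 65F20, 60B20

## 1. Introduction

Let
$$Ax=b \tag{1}$$
be a consistent system with solution $x^\star$, where $A\in\mathbb R^{m\times n}$ has full column rank. The Kaczmarz method [1] projects onto one equation at a time, and its speed depends on which equations are used. Strohmer and Vershynin [2] proved that random choices reach relative error $\varepsilon$ in $O(n\kappa\log(1/\varepsilon))$ steps, where $\kappa$ is the ratio of the average to the smallest eigenvalue of $A^TA$. Other strategies take the largest residual [3], the largest residual in a sample [4], or a random block [5].

In 2022, Zhang and Li [6] combined these ideas in the RB-SKM method, which keeps the $\delta$ largest residuals in a sample of size $\beta$. Following Haddock and Needell [7] and Haddock and Ma [8], they conjectured a logarithmic gain on Gaussian matrices, and they asked how $\beta$ and $\delta$ should be chosen. Rebrova and Needell [9] had proved such a gain for single rows of fresh Gaussian sketches. Other adaptive rules are analyzed in [10, 11], and sharp bounds for random blocks are given in [12].

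These analyses have two limitations. They estimate one step at a time, so the condition number multiplies $\log(1/\varepsilon)$. They also concern particular rules, and do not determine how much the freedom to choose $\delta$ rows out of $\beta$ is worth.

In this paper, we answer that question for tall matrices with correlated Gaussian rows. Under the conditions of Corollary 1, the best rule needs
$$\Theta\left(\frac{n\log(1/\varepsilon)}{\log\binom\beta\delta}\right)$$
iterations for small $\varepsilon$, independently of $\kappa$. To our knowledge, this is new even for the classical Kaczmarz method on a standard Gaussian matrix with $m=Cn$ rows. There, a suitable order of the projections gives quadratic convergence down to polynomially small error, and a rate of order $(\log n)/n$ afterwards. The known random and greedy guarantees have order $1/n$.

The closest work on optimized choices comes from three directions. Oswald and Zhou [13] prove the existence of good fixed orderings. In machine teaching, a teacher who knows the solution selects the examples, either greedily [14] or by optimal control [15]. State-dependent switching between linear maps is studied in [16, 17]. Our volume arguments follow the idea of [17] and of data-rate theorems [18]. We also use the potential of the modified perceptron [19] and Kashin representations [20]. The main new idea is to prescribe the length of a Kaczmarz step by choosing the time at which it is taken.

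Section 2 constructs and analyzes the rule. Section 3 proves the lower bounds and makes the comparison with the RB-SKM method. Section 4 lists what remains open.

## 2. The optimal selection rule

We begin with notation. The rows of $A$ are $a_i^T$, the submatrix with rows in $S\subset[m]=\{1,\dots,m\}$ is $A_S$, and $P_S=A_S^\dagger A_S$. The error is $e^k=x^k-x^\star$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\hat w=w/\|w\|$.

We fix $\Lambda\ge1$ and a relaxation parameter $\omega\in(0,2)$. Positive constants $c,C,C_0,\dots$ depend only on $\Lambda$ and $\omega$. The large constant $C_1$ is chosen last.

**Assumption 1.** We have $A=G\Sigma^{1/2}$, where the rows $g_i^T$ of $G$ are independent $\mathcal N(0,I/n)$ vectors and
$$\operatorname{tr}\Sigma=n,\qquad \lambda_{\max}(\Sigma)\le\Lambda,\qquad\lambda_{\min}(\Sigma)=1/\kappa .$$
Moreover,
$$m\ge C_1\kappa^2n,\qquad C_1\kappa\delta\le\beta\le m,\qquad C_1\delta\log(m/\delta)\le n .$$

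Write $\|x\|_*=\|\Sigma^{-1/2}x\|$, so that $\|A^Tz\|_*=\|G^Tz\|$ and $\|x\|\le\sqrt\Lambda\|x\|_*$. Put
$$M=C_0n,\qquad \varphi(t)=C_2\sqrt{(t/n)\log(\mathrm eM/t)},$$
where the integer $C_0\ge3$ is fixed in Lemma 4 and $C_2$ is large enough for the next lemma.

**Lemma 1.** *Under Assumption 1, the following hold with probability at least $1-C/n$.*

*(a) For $\Gamma\in\{I,\Sigma,\Sigma^2\}$, the norm of $G_S\Gamma G_S^T-(\operatorname{tr}\Gamma/n)I$ is at most $1/10$ for all $S\subset[m]$ of size $\delta$, and at most $\varphi(|S|)$ for all $S\subset[M]$. In particular, $\|A_{[M]}\|,\|G_{[M]}\|\le C$.*

*(b) Every intersection of four half-spaces with $\mathcal N(0,I/n)$-measure at least $C(\sqrt{n/m}+\delta/\beta)$ contains at least $8\delta m/\beta$ of the $g_i$.*

*(c) For every $T\subset[M]$ of size $2n$ and every $h\in\mathbb R^n$, there is $z$ with $h=A_T^Tz$ and $\|z\|_\infty\le C\|h\|_*/\sqrt n$.*

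*Proof.* We use standard tools from [21].

(a) By Bernstein's inequality, the quadratic form at a fixed unit vector exceeds $C(\sqrt{x/n}+x/n)$ in modulus with probability at most $2\mathrm e^{-x}$. For subsets of size $t$ of $[N]$, with $N\in\{m,M\}$, take $x=5t\log(\mathrm eN/t)$. Then sum over the subsets and over a $1/4$-net of size $9^t$.

(b) These sets have VC dimension $O(n)$. Hence their empirical and true measures differ uniformly by at most $C\sqrt{n/m}$, with probability at least $1-\mathrm e^{-n}$.

(c) For fixed $T$ and a unit vector $x$, the volume of the $\ell_1$ ball gives
$$\mathbb P(\|G_Tx\|_1\le2t\sqrt n)\le(2\mathrm et)^{2n}.$$
Sum over at most $2^M$ sets and a $ct$-net of size $(C/t)^n$, and use $\|G_{[M]}\|\le C$. For a small constant $t$, we obtain $\|G_Tx\|_1\ge t\sqrt n\|x\|$ for all $T$ and $x$. By duality, $G_T^T[-1,1]^{2n}$ contains the ball of radius $t\sqrt n$. Apply this to a multiple of $\Sigma^{-1/2}h$. ∎

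The class of methods is given in Algorithm 1.

> **Algorithm 1.** The block subsampling Kaczmarz method with a selection rule
>
> 1. Input: $\beta$, $\delta$, $\omega$ and $x^0$.
> 2. For $k=0,1,2,\dots$, do steps 3–5.
> 3. Draw a uniformly random set $\tau_k\subset[m]$ of size $\beta$.
> 4. Let the rule either choose $\mathcal I_k\subset\tau_k$ of size $\delta$, or skip the iteration.
> 5. Set $x^{k+1}=x^k+\omega A_{\mathcal I_k}^\dagger(b_{\mathcal I_k}-A_{\mathcal I_k}x^k)$, or $x^{k+1}=x^k$ after a skip.

**Remark 1.** A rule may use $A$, $b$, the history and its own random choices. Skipped iterations are counted. Taking the $\delta$ largest absolute residuals, with $\omega=1$, gives the RB-SKM method. Under every rule, a projection satisfies
$$e^{k+1}=(I-\omega P_{\mathcal I_k})e^k,\qquad \|e^{k+1}\|^2=\|e^k\|^2-\omega(2-\omega)\|P_{\mathcal I_k}e^k\|^2. \tag{2}$$

For a given $A$, let $N(\varepsilon)$ be the least $k$ for which some rule achieves $\mathbb E\|e^k\|^2\le\varepsilon^2\|e^0\|^2$ for every $e^0$. The matrix is fixed in this expectation. Our main result is the following.

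**Theorem 1.** *Under Assumption 1, with probability at least $1-C/n$ over $A$,*
$$N(\varepsilon)\le C\,\frac n\delta\left(\kappa\log2\kappa+\log\log\frac1\varepsilon+\frac{\log(1/\varepsilon)}{\log(\beta/\delta)}\right)\qquad\text{for all }0<\varepsilon\le\tfrac18 . \tag{3}$$
*A single rule attains this bound for all $\varepsilon$.*

The rule is built from one operation. To *request* from a set $W$ means to skip until the sample contains at least $\delta$ indices of $W$, and then to project onto $\delta$ of them chosen uniformly. The resulting block is a uniformly random $\delta$-subset of $W$. We only request from sets with $|W|\ge8\delta m/\beta$. By Chebyshev's inequality, each iteration then completes the request with probability at least $1/2$.

In the rest of this section we work on the event of Lemma 1. The error after a request is denoted by $e'$.

### 2.1. Aligning the error

We call $e$ *$\zeta$-aligned* with $v$ if $e=\lambda(v+f)$ with $\lambda\in\mathbb R$ and $\|f\|_*\le\zeta$. Let $\zeta_0$ be a small constant, fixed in Section 2.3. The next lemma is the only stage whose cost depends on $\kappa$.

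**Lemma 2.** *Let $1/2\le\|v\|\le2$ and $\|v\|_*\le2$. Any error can be made $\zeta_0$-aligned with $v$ by at most $C(n/\delta)\kappa\log2\kappa$ requests.*

*Proof.* After changing the sign of $v$ if necessary, the angle $\psi$ between $e$ and $v$ is at most $\pi/2$. If $\tan\psi\le\zeta_0/(2\sqrt\kappa)$, then $e$ is aligned.

Otherwise put $p=\Sigma^{1/2}e$ and $q=\Sigma^{1/2}v$, and let $t$ be the sine of their angle. Then $\|q\|\ge\|v\|^2/\|v\|_*\ge1/8$ and
$$t\|p\|=\min_\lambda\|\Sigma^{1/2}(e-\lambda v)\|\ge\|e\|\sin\psi/\sqrt\kappa .$$
In particular, $t\ge c/\kappa$. Request from the rows with
$$\sqrt n\langle g_i,\hat p\rangle\in[t,2t],\qquad \sqrt n\langle g_i,\hat q\rangle\in[-2t,-t].$$
Given a value of the first variable in $[t,2t]$, the second has variance $t^2$ and mean of modulus at most $2t$. So this region has measure at least $ct$, and Lemma 1(b) permits the request.

By Lemma 1(a), $\|(A_{\mathcal I}A_{\mathcal I}^T)^{-1}-I\|\le1/9$. Hence
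$$x^T(A_{\mathcal I}A_{\mathcal I}^T)^{-1}y\ge\delta/2\qquad\text{for all }x,y\in[1,2]^\delta. \tag{4}$$
It follows that
$$\langle e'-e,v\rangle\ge\frac{\omega\delta}{2n}t^2\|p\|\|q\|\ge\frac{c\delta}{n\kappa}\|e\|\sin^2\psi .$$
Since $\|e'\|\le\|e\|$, the quantity $1-\cos\psi$ is multiplied by at most $1-c\delta/(n\kappa)$. It suffices to reduce this quantity to $c/\kappa$. ∎

### 2.2. Choosing the rows

When $m/n$ is large, there are enough rows to make fast progress while keeping the error near a fixed direction.

**Lemma 3.** *Let $H=\min\{\beta/\delta,m/n\}$, and let $e$ be $\zeta_0$-aligned with a top unit eigenvector $v$ of $\Sigma$. Then there is an infinite sequence of requests, each of which multiplies $\|e\|^2$ by at most $1-c(\delta/n)\log H$.*

*Proof.* Put $y=\Sigma^{-1/2}e$ and $\chi=\langle\hat y,v\rangle$. For a suitable sign of $v$, we have $\chi\ge1/2$ initially. We shall preserve this inequality.

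Normalize $\|y\|=1$ and put $w=\Sigma y$, so that $Ae=Gw$. Write $v=\chi y+\sqrt{1-\chi^2}\,d$ with a unit vector $d\perp y$. We have $\langle w,y\rangle\ge1/4$ and $\|w\|\le\Lambda$. Thus the sine of the angle between $w$ and $d$ is at least $1/(4\Lambda)$.

For a small constant $\gamma$ and $\ell=c\sqrt{\log H}$, request from the rows with
$$\sqrt n\langle g_i,\hat w\rangle\in[\gamma\ell,2\gamma\ell],\qquad\sqrt n\langle g_i,d\rangle\in[-2\ell,-\ell].$$
This region has measure at least $c\gamma\ell^2\mathrm e^{-C\ell^2}\ge H^{-1/3}$, so Lemma 1(b) applies.

Put $\rho=\delta\ell^2/n$, which is small by Assumption 1. The step replaces $y$ by $y-h$, where $h=\omega G_{\mathcal I}^T(A_{\mathcal I}A_{\mathcal I}^T)^{-1}G_{\mathcal I}w$. Lemma 1(a) and (4) give
$$\|h\|^2\le C\gamma^2\rho,\qquad\langle h,d\rangle\le-c\gamma\rho .$$
The function $y\mapsto\langle\hat y,v\rangle$ has gradient $\sqrt{1-\chi^2}\,d$ at our point and bounded Hessian nearby. Therefore
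$$\chi'\ge\chi+c\gamma\rho\sqrt{1-\chi^2}-C\gamma^2\rho .$$
For small $\gamma$, this gives $\chi'\ge\chi$ if $\chi\le3/4$, and $\chi'\ge1/2$ otherwise.

Finally, $\|P_{\mathcal I}e\|^2\ge\frac12\|G_{\mathcal I}w\|^2\ge c\gamma^2\rho\|e\|^2$, and (2) gives the contraction. ∎

### 2.3. Choosing the times

When $m=O(n)$, Lemma 3 gains only a constant factor, and the rest must come from the order of the projections. Suppose that the error has a large component, called the *carrier*, which we remove gradually by projecting onto a few rows. Meanwhile the residual of any other row moves like a random walk. If we project onto that row just as its residual passes a prescribed small value, we subtract a prescribed multiple of the row. We use this to cancel the rest of the error and leave a much smaller carrier in its place.

Put $K=\beta n/(\delta m)\le n$, and assume $K\ge\sqrt{C_1}$. Let $\zeta_0=Q_0^{-5}$ for a large integer $Q_0$. The constants $c,C$ in this subsection do not depend on $Q_0$.

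The *levels* are the numbers $\zeta=\zeta_0^{2^j}$, $j\ge0$, that satisfy $8\zeta^{-32}\le K$. Let $\zeta_*$ be the smallest level, and set
$$\nu=\zeta_*^4,\qquad F=\nu^{-3},\qquad R=90,\qquad s=(R+1)F\lceil\nu^6n\rceil .$$
Then
$$\nu^{16}<8/K\le\nu^8,\qquad s\le C\nu^3n,\qquad\varphi(2s)\le\nu. \tag{5}$$
In particular, we may request from any set of at least $\nu^8n$ rows.

Fix disjoint sets $J,J'\subset[n]$ of size $s$. The two carriers are
$$v=s^{-1/2}\sum_{j\in J}a_j,\qquad v'=s^{-1/2}\sum_{j\in J'}a_j .$$
By Lemma 1(a), both satisfy the hypotheses of Lemma 2. Split $J$ into equal batches $J_1,\dots,J_{(R+1)F}$, and define
$$v_l=v-\omega s^{-1/2}\sum_{j\in J_1\cup\dots\cup J_l}a_j,\qquad X_i(l)=\sqrt n\langle a_i,v_l\rangle,\qquad 0\le l\le RF .$$
The same construction applies to $J'$.

The steps $1,\dots,RF$ form $R$ consecutive *rounds* of length $F$. At level $\zeta$, each round is cut into $Q=\zeta^{-1/5}$ equal *slots*, with endpoints $l_0<\dots<l_Q$.

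**Lemma 4.** *With probability at least $1-C/n$, the following holds for both carriers, every level and every round. There are disjoint sets $T_1,\dots,T_Q\subset[M]\setminus[n]$, with $|T_q|\le Cn/\sqrt Q$ and union $T$ of size $2n$, such that for $i\in T_q$*
$$X_i(l_{q-1})\ge Q^{-2},\qquad X_i(l_q)\le-Q^{-2},\qquad \max_{l_0<l\le l_Q}|X_i(l)-X_i(l-1)|\le\nu .$$

*Proof.* Condition only on the first $n$ rows, assuming that Lemma 1(a) holds for $J\cup J'$. The processes $X_i$, $n<i\le M$, are then independent and Gaussian. For any $z$, the variance of $\sqrt n\langle a_i,A_J^Tz\rangle$ lies between $\frac12\|z\|^2$ and $2\Lambda\|z\|^2$. Since the last $F$ batches are never subtracted,
$$\operatorname{Var}X_i(l)\asymp1,\qquad\operatorname{Var}(X_i(l)-X_i(l'))\asymp|l-l'|/F .$$
Comparing coefficients on the last $F$ batches and on those of the current round gives, for every $\lambda$,
$$\operatorname{Var}(X_i(l_Q)-\lambda X_i(l_0))\ge\frac{(1-\lambda)^2+(1-\omega-\lambda)^2}{2(R+1)}\ge c .$$
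Thus $X_i(l_0)>0>X_i(l_Q)$ with probability at least some $p_0>0$ that does not depend on $C_0$.

The probability that $|X_i(l_q)|<Q^{-2}$ for some $q$ is at most $C/Q$. The probability that some increment exceeds $\nu$ is at most $2F\mathrm e^{-c/\nu}$. Hence a row satisfies the three conditions for some $q$ with probability at least $p_0/2$. Assign it to the first such $q$. The probability of a sign change across a given slot is at most $C/\sqrt Q$.

Take $C_0\ge1+8/p_0$. By Hoeffding's inequality, each required count fails with probability at most $\mathrm e^{-cn/Q}$. Since $Q\le n^{1/160}$, a union bound applies. Finally, discard the surplus rows. ∎

A *pass* over a set $S$ consists of requests from its unused rows, continued while at least $\nu^8n$ of them remain. It takes at most $|S|/\delta$ requests.

**Lemma 5.** *Suppose that we project successively onto disjoint blocks with union $S\subset[M]$, starting from $e$. The result is $e-A_S^T\alpha$, where*
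$$\alpha+E\alpha=\omega A_Se$$
*and every principal submatrix of $E$ of order $t$ has norm at most $C\varphi(t)$. In particular, $\|E\|\le C$.*

*Proof.* Order the rows as they are used. The update formula gives the identity, with $E$ equal to the block diagonal part of $A_SA_S^T-I$ plus $\omega$ times its strictly block lower triangular part.

Restrict to $t$ indices and bisect them recursively. The entrywise strictly lower triangular part is then a sum of block diagonal matrices, one for each depth. By Lemma 1(a), its norm is at most
$$\sum_{0\le j\le\log_2t}\varphi(\lceil2^{-j}t\rceil)\le C\varphi(t).$$
The block triangular part is obtained from it by subtracting its block diagonal part. Taking a block diagonal part never increases the norm, so the claim follows. ∎

**Lemma 6.** *Let $e=\lambda(v+f)$ with $\|f\|_*\le\zeta$, where $\zeta$ is a level. There is a cycle of requests that produces the error*
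$$\lambda\zeta(v'+f'),\qquad\|f'\|_*\le\zeta^2 .$$
*The cycle consists of at most $Cn/\delta$ requests, followed by trials of at most $Cn/(\delta\log K)$ requests each. Every trial ends the cycle with conditional probability at least $1/2$.*

*Proof.* Normalize $\lambda=1$, and put $\theta=Q^{-1/5}=\zeta^{1/25}$. Then $\varphi(|T_q|+s)\le\theta$. At the start of each round we maintain
$$e=v_{l_0}+\zeta v'+A^Tp+h,\qquad\|p\|\le C\zeta,\qquad\mu:=\|h\|_*\le3\zeta, \tag{6}$$
where $p$ is supported on the batches of earlier rounds. Initially $p=0$ and $h=f-\zeta v'$.

*One round.* By Lemma 1(c), write $h=A_T^Tz$ with $\|z\|_\infty\le C\mu/\sqrt n$. For the current error, put $\Delta_i=\omega\langle a_i,e\rangle-z_i$. At the start of slot $q$, declare the rows of $T_q$ with $\Delta_i>0$ to be *waiting*. For each step $l$ of the slot, do the following.

1. Make a pass over $J_l$.
2. Let $B_l$ be the set of waiting rows that now have $\Delta_i\le0$. Remove them from the waiting list, and make a pass over $B_l$.

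Rows still waiting at the end of the slot are abandoned. No row is used twice in the round. Let $A^T\alpha$ be the total vector subtracted, with $\alpha_i=0$ on unused rows. On the batches of this round, put $d=\alpha-\omega s^{-1/2}\mathbf 1$, and set $d=0$ elsewhere.

*The carrier rows.* By (5), (6) and Lemma 1(a), the initial residual on these batches differs from $s^{-1/2}\mathbf 1$ by at most $C(\nu+\mu)$ in norm. Their unused rows form a fraction at most $\nu^2$. Apply Lemma 5 to the whole round and read off the rows in $J$. This gives
$$\|d\|\le C(\nu+\mu)+C\nu(2+\|d\|)+C\|\alpha_T\|,$$
and therefore
$$\|d\|\le C(\nu+\mu+\|\alpha_T\|). \tag{7}$$

*The used rows of $T$.* For $i\in B_l$, the value $\Delta_i$ was positive at the preceding check. Its modulus is therefore at most its change since then. Only the passes over $B_{l-1}$ and $J_l$ can have intervened, where we read $B_{l-1}$ as empty at the first step of a slot. Lemmas 1(a) and 4 give
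$$\|\Delta_{B_l}\|\le2\nu\sqrt{|B_l|/n}+2\theta\big(\|d_{J_l}\|+\|\alpha_{B_{l-1}}\|\big).$$
By Lemma 5, the norm of $\alpha-z$ on the used rows of $B_l$ is at most $\|\Delta_{B_l}\|+C\theta\|\alpha_{B_l}\|$. Let $U$ be the set of all used rows of $T$. Summing squares over $l$, we get
$$\|(\alpha-z)_U\|\le C\nu+C\theta(\|d\|+\|\alpha_T\|).$$
Combine this with (7) and $\|z\|\le C\mu$. Since $\theta$ is small,
$$\|d\|+\|\alpha_T\|\le C(\nu+\mu),\qquad\|(\alpha-z)_U\|\le C(\nu+\theta\mu). \tag{8}$$

*The unused rows of $T$.* The passes leave out at most $F\nu^8n\le\zeta n$ rows. Every other unused row of $T_q$ has $\Delta_i\le0$ at the start of its slot, or $\Delta_i>0$ at the last check of the slot.

At each of these two times, (6) and (8) show that the error is $v_l+r$, where $l$ is the corresponding endpoint and $\|r\|\le C\zeta$. By Lemma 4, such a row satisfies
$$|\omega\langle a_i,r\rangle-z_i|\ge\omega Q^{-2}/\sqrt n.$$
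Since $\|\omega A_Tr-z\|\le C\zeta$, there are at most $CQ^4\zeta^2n$ such rows per slot. Hence $|T\setminus U|\le C\zeta n$, and
$$\|z_{T\setminus U}\|\le C\sqrt\zeta\,\mu\le C\theta\mu .$$

The round thus replaces $p$ by $p-d$ and $h$ by $A_T^T(z-\alpha_T)$. It preserves (6), and the new value of $\mu$ is at most
$$C(\nu+\theta\mu)\le C\nu+\zeta^{1/30}\mu .$$
After $R=90$ rounds, $\|h\|_*\le C\zeta^4$. We have used at most $(s+2Rn)/\delta$ requests.

*Removing the old carrier.* Now request from all of $J$ until $\|P_Je\|\le\zeta^4$. Each request satisfies
$$\mathbb E\|P_{\mathcal I}e\|^2\ge\frac\delta{2s}\|A_Je\|^2\ge\frac\delta{4s}\|P_Je\|^2 ,$$
so it multiplies $\mathbb E\|P_Je\|^2$ by at most $1-c\delta/s$. By Markov's inequality, a trial of $\lceil C(s/\delta)\log K\rceil$ requests succeeds with probability at least $1/2$. By (5), its length is at most $Cn/(\delta\log K)$.

These requests preserve $(I-P_J)e=(I-P_J)(\zeta v'+h)$. At the end,
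$$e-\zeta v'=h+P_J(e-\zeta v'-h).$$
Lemma 1(a) gives $\|P_Jv'\|\le2\nu$, and $\|x\|_*\le2\|x\|$ on the row space of $A_J$. Thus $\|e-\zeta v'\|_*\le C\zeta^4\le\zeta^3$. ∎

*Proof of Theorem 1.* Let $\mathcal B$ be the right side of (3) without its constant. We first count the requests needed to reach relative error $\varepsilon/2$.

If $m/n\ge\sqrt{\beta/\delta}$, apply Lemma 2 and then Lemma 3. Since $\log H\ge\frac12\log(\beta/\delta)$, at most $C\mathcal B$ requests suffice.

Otherwise $K>\sqrt{\beta/\delta}$. Apply Lemma 2 with the carrier $v$. Then repeat Lemma 6, exchanging the carriers each time and using the level $\max\{\zeta_0^{2^j},\zeta_*\}$ in cycle $j$. Between cycles we have $\|e\|\asymp|\lambda|$, and each cycle multiplies $\lambda$ by its level. By (5), $\log(1/\zeta_*)\asymp\log K$. Hence
$$C\left(\log\log\frac1\varepsilon+\frac{\log(1/\varepsilon)}{\log K}\right)$$
cycles suffice.

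If attempts succeed with conditional probability at least $1/2$, then $j$ successes take at most $C(j+\log(1/\varepsilon))$ attempts, except with probability $\varepsilon^2/4$. Apply this first to the trials of Lemma 6, which bounds the number of requests by $C\mathcal B$. Then apply it to the requests, noting that $\log(1/\varepsilon)\le\mathcal B$.

In both cases, $C\mathcal B$ iterations reach relative error $\varepsilon/2$, except with probability $\varepsilon^2/2$. Since the error never increases, (3) follows. ∎

**Remark 2 (connection to the classical Kaczmarz method).** Take $\Sigma=I$, $\beta=m=\lceil C_1n\rceil$, $\delta=\omega=1$ and $n$ large. Then every starting point has a sequence of
$$O\Big(n\log\log\frac1\varepsilon+\frac{n\log(1/\varepsilon)}{\log n}\Big)$$
ordinary projections that reaches relative error $\varepsilon$. For example, error $n^{-10}$ takes $O(n\log\log n)$ projections.

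## 3. Lower bounds

Throughout this section, $u$ is a unit eigenvector of $\Sigma$ for the eigenvalue $1/\kappa$.

### 3.1. The limits set by the parameters $\beta$ and $\delta$

**Theorem 2.** *Under Assumption 1, with probability at least $1-C/n$, for all $0<\varepsilon\le1/8$,*
$$N(\varepsilon)\ge c\,\frac n\delta\,\frac{\kappa+\log(1/\varepsilon)}{\log(m/\delta)} .$$
*If $\omega\ne1$, then also $N(\varepsilon)\ge c\,\dfrac{n\log(1/\varepsilon)}{\delta\log(\beta/\delta)}$.*

*Proof.* A $\chi^2$ tail bound, summed over all blocks, and Lemma 1(a) give
$$\max_{|\mathcal I|=\delta}\|P_{\mathcal I}u\|^2\le\frac{C\delta\log(m/\delta)}{n\kappa}$$
with the stated probability. For $e^0=u$, the Cauchy-Schwarz inequality and (2) yield $1-\langle e^k,u\rangle\le C\sqrt k\max_{\mathcal I}\|P_{\mathcal I}u\|$, as in [2, Section 3]. This proves the term containing $\kappa$.

Next let $k=N(\varepsilon)$, and let $e^0$ be uniform in the unit ball. Under an optimal rule, $\mathbb P(\|e^k\|\le2\varepsilon)\ge3/4$. Given the samples, there are at most $(2\mathrm e\beta/\delta)^{\delta k}$ sequences of choices. Each defines a linear map $\Pi$ with $e^k=\Pi e^0$.

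If $\omega\ne1$, then $|\det\Pi|\ge|1-\omega|^{\delta k}$. Comparing volumes gives
$$3/4\le(2\varepsilon)^n\left(\frac{2\mathrm e\beta}{\delta|1-\omega|}\right)^{\delta k},$$
which settles this case.

For $\omega=1$, the map $\Pi$ is singular, and we use volumes of dimension $n-\delta$. Orthogonal projection from $\ker A_{\mathcal I}$ to $\ker A_{\mathcal J}$ multiplies volume by the product of the cosines of their principal angles. That product is the same for the two row spaces, so it equals
$$D_{\mathcal I\mathcal J}=\frac{|\det A_{\mathcal I}A_{\mathcal J}^T|}{(\det A_{\mathcal I}A_{\mathcal I}^T\,\det A_{\mathcal J}A_{\mathcal J}^T)^{1/2}} .$$

Let $O=\mathcal I\cap\mathcal J$ and $j=\delta-|O|$. The numerator is $\det(A_OA_O^T)|\det Z|$, where $Z=A_{\mathcal I\setminus O}(I-P_O)A_{\mathcal J\setminus O}^T$. Condition on $A_{\mathcal J}$, assuming that it satisfies Lemma 1(a). The rows of $Z$ are then independent Gaussian vectors with a common covariance at least $I/(2n\kappa)$.

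The modulus of a standard Gaussian determinant of order $j$ is a product of independent variables $\chi_1,\dots,\chi_j$, and $\mathbb E\chi_i^{-1/2}\le Ci^{-1/4}$. So the expectation of $D_{\mathcal I\mathcal J}^{-1/2}$, restricted to the event of Lemma 1(a), is at most $(Cn\kappa/\delta)^{\delta/4}$. Since $n\kappa\le m$, Markov's inequality and a union bound give
$$D:=\min_{\mathcal I,\mathcal J}D_{\mathcal I\mathcal J}\ge(m/\delta)^{-C\delta}$$
with the stated probability.

Unless all iterations are skipped, $\Pi$ vanishes on the row space of its first block and multiplies volume on the orthogonal complement by at least $D^k$. The volumes $V_j$ of the unit balls satisfy $V_\delta V_{n-\delta}\le2^{n/2}V_n$. Thus
$$\mathbb P(\|\Pi e^0\|\le2\varepsilon)\le2^{n/2}(2\varepsilon)^{n-\delta}D^{-k},$$
and this also holds for $\Pi=I$. Summing over the sequences gives $3/4\le(4\varepsilon)^{n/2}(m/\delta)^{C\delta k}$, as required. ∎

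Theorems 1 and 2 together determine the optimal rate.

**Corollary 1.** *Let Assumption 1 hold, and suppose that $\omega\ne1$ or $\beta/\delta\ge\sqrt{m/\delta}$. With probability at least $1-C/n$,*
$$N(\varepsilon)\asymp\frac{n\log(1/\varepsilon)}{\log\binom\beta\delta}\qquad\text{whenever}\qquad\log\frac1\varepsilon\ge\Big(\kappa\log2\kappa+\log\log\frac\beta\delta\Big)\log\frac\beta\delta .$$

### 3.2. Comparison with the RB-SKM method

On very tall matrices, the greedy rule pays for the condition number at every digit.

**Theorem 3.** *Under Assumption 1, run the largest-residual rule from $e^0=u$. If $0<\varepsilon\le1/8$ and*
$$k\le c\,\frac{n\kappa\log(1/\varepsilon)}{\delta\log(\beta/\delta)},$$
*then $\mathbb E\|e^k\|^2>\varepsilon^2$ with probability at least $1-6(k\beta)^2/(\varepsilon^4m)$ over $A$.*

*Proof.* Suppose first that every sample consists of fresh rows. Fix $e\neq0$, and put $w=\Sigma^{1/2}e$ and $\rho=\delta\log(\beta/\delta)/n$. Write $u=\chi\hat w+\sqrt{1-\chi^2}\,d$ with a unit vector $d\perp w$. Let
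$$r=G_{\mathcal I}\hat w,\qquad z=G_{\mathcal I}d,\qquad B=A_{\mathcal I}A_{\mathcal I}^T.$$
The selection only sees components along $w$. The remaining components of $G_{\mathcal I}$, including $z$, are therefore Gaussian and independent of $r$. We have
$$\langle e-e',u\rangle=\omega\kappa^{-1/2}\|w\|\big(\chi r+\sqrt{1-\chi^2}\,z\big)^TB^{-1}r,\qquad \chi\|w\|=\kappa^{-1/2}\langle e,u\rangle . \tag{9}$$
A union bound over the subsets of the sample gives $(\mathbb E\|G_{\mathcal I}q\|^8)^{1/8}\le C\sqrt\rho\|q\|$ for each fixed $q$.

At least $n/(2\Lambda)$ eigenvalues of $\Sigma$ are at least $1/2$. Hence $\Sigma\succeq\frac12P$ for an orthogonal projector $P$ of rank at least $n/(4\Lambda)$ that annihilates $w$ and $d$. Consequently,
$$\|B^{-1}\|\le W:=2\|(G_{\mathcal I}PG_{\mathcal I}^T)^{-1}\|.$$
Here $G_{\mathcal I}PG_{\mathcal I}^T$ is a Wishart matrix that does not involve $z$. Since its order $\delta$ is much smaller than the rank of $P$, we have $\mathbb EW^8\le C$; see [22, Proposition 10.4].

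Replacing $z$ by $-z$ changes $B$ by at most $4\|z\|\|G_{\mathcal I}q\|$ in norm, where
$$q=(I-dd^T)\Sigma d=(I-dd^T)(\Sigma-\kappa^{-1}I)(d-\langle d,u\rangle u).$$
Thus $\|q\|\le\Lambda|\chi|$. By symmetry and Hölder's inequality,
$$|\mathbb Ez^TB^{-1}r|\le2\,\mathbb E\big[W^2\|z\|^2\|G_{\mathcal I}q\|\|r\|\big]\le C\rho|\chi| .$$
Also $\mathbb Er^TB^{-1}r\le C\rho$. So (9) gives
$$\mathbb E|\langle e',u\rangle|\ge(1-C\rho/\kappa)|\langle e,u\rangle|.$$
With fresh rows, the mean square error after $k$ steps is therefore $Y_0\ge(1-C\rho/\kappa)^{2k}\ge2\varepsilon^2$.

Now let $Y\in[0,1]$ be the mean square error for the fixed matrix $A$. Two independent runs sample no row twice, except with probability $\pi\le2(k\beta)^2/m$. Hence $|\mathbb EY-Y_0|\le\pi$ and $|\mathbb EY^2-Y_0^2|\le\pi$. It follows that $\mathbb E(Y-Y_0)^2\le3\pi$, and Markov's inequality completes the proof. ∎

**Remark 3 (connection to RB-SKM).** Fix $\kappa$, $\delta$, $\beta\ge C_1\kappa\delta$ and an $\varepsilon$ as small as in Corollary 1. Let $m=n^3$ and $n\to\infty$. By Theorems 1 and 3, the RB-SKM method needs at least $c\kappa N(\varepsilon)$ iterations, with probability tending to one. Its dependence on the condition number at high accuracy thus comes from the greedy rule, and is not forced by subsampling or by block projection.

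### 3.3. The impact of inexact steps

The construction of Section 2.3 relies on accurate step lengths. For single rows, we show that this is unavoidable on every matrix.

**Theorem 4.** *Let $A$ be any $m\times n$ matrix with nonzero rows and $m\ge n\ge8$, and let $\delta=1$. Replace $\omega$ at each step by an independent uniform variable on $[\omega(1-\eta),\omega(1+\eta)]\subset(0,2]$, drawn after the row is chosen, where $0<\eta\le1/2$. Then, for $0<\varepsilon\le1/n$,*
$$N(\varepsilon)\ge c\,\frac{n\log(1/\varepsilon)}{\log(2m/(n\eta))} .$$

*Proof.* Normalize the rows, and take $e^0$ uniform in the unit ball. Let $k=N(\varepsilon)$ and $x=n\log(1/\varepsilon)/k$. We may assume $x\ge1$. Put $h=\varepsilon/k$.

A step on row $i$ has intended coefficient $t=\omega\langle a_i,e\rangle$, with $|t|\le2$. Ignore the step if $|t|<h$. Otherwise assign it to the class $(i,l)$ with $2^lh\le|t|<2^{l+1}h$. There are at most $mL$ classes, where $L\le C\log(1/\varepsilon)$.

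For each class, list its executed coefficients in order, rounded to multiples of $h$. This record determines $e^0-e^k$ to within $2\varepsilon$. So, if $\|e^k\|\le2\varepsilon$, the record confines $e^0$ to a ball of radius $4\varepsilon$.

Fix $e^0$ and a record. Whenever the class $(i,l)$ is called, its next entry takes the prescribed value with conditional probability at most $(\eta2^l)^{-1}$. The product of these bounds does not depend on the order of the calls, so it bounds the probability of the record. Each such entry has at most $7\cdot2^l$ possible values. The lengths of the lists can be chosen in at most $\binom{mL+k}{k}$ ways. Summing over records gives
$$3/4\le\mathbb P(\|e^k\|\le2\varepsilon)\le(4\varepsilon)^n\binom{mL+k}{k}(7/\eta)^k .$$
Taking logarithms, we obtain $x\le C\log(Cmx/(n\eta))$. Hence $x\le C\log(2m/(n\eta))$. ∎

**Remark 4 (connection to Motzkin).** Haddock and Needell [7] conjectured a rate of order $(\log m)/n$ for Motzkin's method on standard Gaussian matrices. Under Assumption 1, Corollary 1 shows that this is exactly the best order over all rules. When $m=O(n)$, Theorem 4 shows that one percent of noise in the step length limits every rule, including Motzkin's, to order $1/n$.

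## 4. Concluding remarks

For tall Gaussian systems, and under the conditions of Corollary 1, the best choice of $\delta$ rows out of $\beta$ converges at a rate of order $n^{-1}\log\binom\beta\delta$. The condition number only delays the onset of this rate, whereas it reduces the rate of the greedy rule itself.

These results count projections, not arithmetic operations. Our rule needs $x^\star$ after the alignment stage, and its constants are large. It remains open how much of the gain a cheap rule can recover. We have also not determined the sharp constant in Corollary 1, or whether that corollary holds for $\omega=1$ with small samples.
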